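\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\setlist[enumerate]{label=(\roman*)}

\title{Optimal Coresets for Near-Convex and Near-Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tukan, Maalouf and Feldman gave a generic coreset construction for near-convex losses. Roughly, these are the losses within a factor $\kappa$ of the $z$th power of a homogeneous convex function on $\R^d$. We determine the optimal coreset size for this family. For $z\ge1$, $\kappa\ge2$, small $\eps$, and VC dimension $d'$ at least a constant times $d+\log(1/\eps)$, it is
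\[
\Theta_z\big(\kappa\log\kappa\cdot d^{\max\{1,z/2\}}\,d'/\eps^2\big).
\]
The same holds for $z<1$ when the sum of the $z$th powers is an even function. The upper bound is attained by independent sampling, and the lower bound holds for every weighted subset. In particular, the logarithm of the total sensitivity in the standard sampling theorem can be replaced by $\log\kappa$.

Our theorem applies to a much larger family. Convexity is relaxed to quasiconvexity, and homogeneity and central symmetry are replaced by one growth condition on the total loss. We obtain matching bounds for this family as well. Here an extra factor of $\log d$ is necessary precisely when the growth is quadratic.
\end{abstract}

\section{Introduction}
Many learning problems are specified by a set $P$ of $n$ data points, a set $X\subseteq\R^d$ of queries, and a loss $f:P\times X\to[0,\infty)$. The quantity of interest is the total loss $F(x)=\sum_{p\in P}f(p,x)$.

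\paragraph{Coresets.} A coreset is a weighted subset of $P$ whose total loss is within a factor $1\pm\eps$ of $F(x)$ for all queries simultaneously. Any optimization over $X$ can then be carried out on the coreset.

\paragraph{Sensitivity sampling.} The standard construction \cite{LS,FL,BFL,FSS} bounds the largest share of the total loss that each point can have, and samples in proportion to these bounds. If the bounds sum to $t$ and the VC dimension is $d'$, then $O(td'\log t/\eps^2)$ samples suffice.

\paragraph{One theorem for many losses.} Tukan, Maalouf and Feldman \cite{TMF} bounded $t$ for a whole family of losses at once, using the L\"owner ellipsoid of a level set. They gave no lower bound. They also asked whether their symmetry assumption can be dropped, so as to reach broader families such as log-log-Lipschitz losses.

\subsection{Problem Statement}
We ask for the smallest possible coresets for the family of \cite{TMF}, and for the assumptions that such coresets actually need. We first recall the family, with symmetry turned into a parameter.

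\begin{definition}[Near-convex functions, after \cite{TMF}]\label{def:nc}
Let $z>0$. A loss $f:P\times\R^d\to[0,\infty)$ is \emph{near-convex} if there are $g,h:P\times\R^d\to[0,\infty)$ and $c_2\ge c_1>0$ such that, for all $p$ and $x$:
\begin{enumerate}
\item $c_1\big(g(p,x)^z+h(p,x)^z\big)\le f(p,x)\le c_2\big(g(p,x)^z+h(p,x)^z\big)$;
\item $g(p,\cdot)$ is convex, and $g(p,\lambda x)=\lambda g(p,x)$ for $\lambda>0$;
\item $h(p,x)^z\le\frac2n\sum_{p'\in P}h(p',x)^z$;
\item $G(-x)\le\mu G(x)$, where $G(x)=\sum_pg(p,x)^z$ and $\mu\ge1$.
\end{enumerate}
We write $\kappa=c_2/c_1$ and $\mathcal X_g=\{x:\sum_pg(p,x)^{\max\{1,z\}}\le1\}$.
\end{definition}

In place of (iv), \cite{TMF} requires that $\mathcal X_g$ is centrally symmetric and lies between two balls about the origin. This gives $\mu=1$ for $z\ge1$. For $z<1$ it gives $\mu\le n^{1-z}$, since
\[
G(-x)\le n^{1-z}\Big(\sum_pg(p,-x)\Big)^z=n^{1-z}\Big(\sum_pg(p,x)\Big)^z\le n^{1-z}G(x).
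\]
If every $g(p,\cdot)$ is even, as in all the applications of \cite{TMF}, then $\mu=1$ for every $z$.

Our results hold for the following larger family. Recall that a function is \emph{quasiconvex} if its sublevel sets are convex. It need not be continuous.

\begin{definition}[Near-quasiconvex functions]\label{def:nq}
Let $K\ge1$, $z>0$, $\theta\in[0,z]$, and $\omega(\lambda)=\max\{|\lambda|^\theta,|\lambda|^z\}$. A loss $f$ is \emph{$(K,\theta,z)$-near-quasiconvex} on $X$ if there are a center $x_0\in\R^d$, a probability vector $\nu$ on $P$, and quasiconvex functions $q(p,\cdot):\R^d\to[0,\infty)$ such that, for every $x\in X$:
\begin{enumerate}
\item $f(p,x)\le q(p,x)+K\nu(p)F(x)$ for every $p\in P$;
\item $\sum_{p}q\big(p,x_0+\lambda(x-x_0)\big)\le K\omega(\lambda)F(x)$ for every real $\lambda\ne0$.
\end{enumerate}
The \emph{homogeneous case} is the one where $x_0=0$, $\theta=z$, and $q(p,\lambda x)=\lambda^zq(p,x)$ for all $\lambda>0$ and $x\in\R^d$.
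\end{definition}

Property (ii) is a log-log-Lipschitz condition on the sum alone. A single summand may be one-sided and may grow at any rate. Near-convex functions belong to the homogeneous case, with $K=2\kappa\mu$; see Corollary~\ref{cor:nc}.

Two further parameters appear in our bounds. The \emph{number of scales} $\Lambda$ is $1$ in the homogeneous case. Otherwise it is the number of intervals $[2^\ell,2^{\ell+1})$, $\ell\in\mathbb Z$, that meet $F(X)$, and we assume that it is finite. The \emph{effective dimension} is
\[
\Delta=\begin{cases}d\ln(2d)&\text{if $z=2$, outside the homogeneous case},\\ d^{\max\{1,z/2\}}&\text{otherwise.}\end{cases}
\]

\section{Related Work}
\paragraph{Near-convex functions.} The main theorem of \cite{TMF} gives size $O(t\eps^{-2}(d'\log t+\log\frac1\delta))$ with failure probability $\delta$, where
\[
t=O\big(\kappa+c_*\kappa\max\{n^{1-z},1\}\,d^{1+z/2}\big).
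\]
It needs an extra hypothesis: on the L\"owner ellipsoid, each $g(p,\cdot)^z$ is at most $c_*$ times the sum of its values at $d$ fixed boundary points. We do not use this hypothesis.

\paragraph{Lewis weights.} For $\ell_z$-regression, Lewis weights bound the total sensitivity by $d^{\max\{1,z/2\}}$; see \cite{CP,MMWY}. They were extended to powers of more general norms in \cite{JLLS1,MO}. We therefore do not claim this exponent as new for even homogeneous $g$. Combined with the standard sampling theorem, it gives size $O(\kappa d^{\max\{1,z/2\}}d'\log(\kappa d)/\eps^2)$, the best earlier bound that we know for such near-convex losses. We remove the $\log d$ and prove that every remaining factor is necessary.

\paragraph{Sparsifying sums of norms.} Exact sums of norms have coresets of size $\tilde O(d/\eps^2)$ \cite{JLLS1}, and for $\ell_1$ the size is $O(d/\eps^2)$ \cite{RR}. On these instances, which have $\kappa=1$, those results are stronger than ours. Our lower bound shows that they do not extend to $\kappa=2$, where the factor $d'$ cannot be avoided.

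\paragraph{Non-homogeneous and asymmetric losses.} Sensitivity bounds for $M$-estimators appear in \cite{MMWY}. Near-linear sparsifiers for generalized linear models appear in \cite{JLLS2}, from which we take the division into scales and the use of two growth exponents. In both works every summand depends on a single linear form and satisfies its own symmetry and growth conditions. Measuring asymmetry on the total loss goes back to the $\mu$-complexity of \cite{MSSW}. We know of no earlier bound for the family of Definition~\ref{def:nq}.

\section{Our contribution}
We provide:
\begin{enumerate}
\item A tight bound $O(K\Lambda\Delta)$ on the total sensitivity of near-quasiconvex losses; see Lemma~\ref{lem:sens}.
\item A sampling theorem for $\theta>0$ in which $d'\log t$ is replaced by $(d+d')\log(2K)$; see Theorem~\ref{thm:main}.
\item Matching lower bounds for arbitrary weighted subsets, for both families; see Theorem~\ref{thm:lower}.
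\item A polynomial-time construction for near-convex losses that uses only evaluations of $g$; see Theorem~\ref{thm:time}. It attains our size bound for $z\le1$. For $z>1$ it has $d^z$ in place of $d^{\max\{1,z/2\}}$, and we do not claim the optimal size in polynomial time.
\end{enumerate}

\subsection{Novelty}
\paragraph{One slab for each point.} If a quasiconvex function is large at some query, then it is large at $y$ or at $-y$ for every $y$ outside a certain slab. Growth of the total loss then gives a tail bound for the linear forms that define these slabs. The usual leverage-score identity turns this into a bound involving $\int_{(2d)^{-1/2}}^1u^{1-z}\,du$. This integral accounts for the three regimes $z<2$, $z=2$ and $z>2$.

\paragraph{From nets to small containers.} The standard analysis loses $\log t$ because the relevant ranges have probability about $1/t$. We show that each range is covered by a sequence of sets drawn from short lists. The first set has probability only $O(K)$ times the bound for the range, and the later ones shrink geometrically. Applying the VC bound inside these sets loses only $\log(2K)$. The lists come from the classical successive approximation by a $\frac12$-net \cite{FLM}. We use the net only to cover the ranges, so $f$ need not be continuous.

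\section{Preliminaries}
\paragraph{Notations.} Constants $C,c,C_0,C_1$ and those implicit in $O(\cdot)$ depend only on $z$ and $\theta$. The values of $C$ and $c$ may change from line to line. Queries with $F(x)=0$ are preserved by every weighted subset, so we discard them.

\begin{definition}[$\eps$-coreset]
A pair $(S,v)$ with $S\subseteq P$ and $v:S\to(0,\infty)$ is an \emph{$\eps$-coreset} if $|\sum_{p\in S}v(p)f(p,x)-F(x)|\le\eps F(x)$ for all $x\in X$.
\end{definition}

The \emph{sensitivity} of $p$ is $\sup_{x\in X}f(p,x)/F(x)$. Given scores $s:P\to(0,\infty)$, we let $d'\ge1$ be an upper bound on the VC dimension of the ranges
\[
\mathcal R_s=\big\{\{p\in P:f(p,x)>r\,s(p)\}:x\in X,\ r\ge0\big\}.
\]
This is the dimension of \cite{TMF} with weights $1/s$. It is the version that the standard sampling theorem uses (see \cite{FSS}), and we adopt it in all comparisons. Our lower-bound instances have the stated dimension for every choice of $s$.

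\section{Coreset for near-quasiconvex loss functions}
All proofs are in the appendix.

\subsection{Bounding the sensitivity}
We divide the queries into $\Lambda$ \emph{layers}. For each power of two $L$ such that $[L,2L)$ meets $F(X)$, put $q_L(p,y)=q(p,x_0+y)/L$. In the homogeneous case, use instead a single layer with $q_L=q$. Define
\[
Q_L(y)=\sum_pq_L(p,y),\qquad \Psi_L(y)=\sup_{\lambda\ne0}\frac{Q_L(\lambda y)}{2K\omega(\lambda)}\in[0,\infty].
\]
Note that $Q_L\le2K\Psi_L$. For every $x\in X$ there are a layer $L$ and a vector $y$ such that
\begin{equation}\label{eq:layer}
\Psi_L(y)\le1\qquad\text{and}\qquad \frac{f(p,x)}{F(x)}\le q_L(p,y)+K\nu(p)\quad\text{for all }p.
\end{equation}
Indeed, take $y=x-x_0$ and $L\le F(x)<2L$, or $y=x/F(x)^{1/z}$ in the homogeneous case.

\begin{definition}[Admissible scores]
Let $\sigma_L(p)$ be the supremum of $q_L(p,y)/\sqrt{\Psi_L(y)}$ over all $y$ with $0<\Psi_L(y)\le1$, or $0$ if there is no such $y$. Scores $s:P\to(0,\infty)$ are \emph{admissible} if $s(p)\ge K\nu(p)+\sigma_L(p)$ for every point $p$ and layer $L$.
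\end{definition}

\begin{lemma}\label{lem:sens}
Let $f$ be $(K,\theta,z)$-near-quasiconvex, where $\theta=0$ is allowed. Admissible scores are upper bounds on the sensitivities. The scores $s(p)=\frac1n+K\nu(p)+\max_L\sigma_L(p)$ are admissible, and their sum is $O(K\Lambda\Delta)$.
\end{lemma}

\subsection{The coreset construction}
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} \textsc{Coreset}$(P,s,m)$

\textbf{Input:} A set $P$, admissible scores $s$, and a sample size $m$.

\textbf{Output:} A weighted subset $(S,v)$.
\begin{enumerate}[label=\arabic*.,nosep]
\item Set $t:=\sum_ps(p)$.
\item Draw $m$ independent points from the distribution $\pi(p)=s(p)/t$.
\item Give each drawn point $p$ the weight $t/(m\,s(p))$, adding the weights of repeated points.
\item Return the drawn points and their weights.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Main theorem]\label{thm:main}
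Let $f$ be $(K,\theta,z)$-near-quasiconvex with $\theta>0$. Let $s$ be admissible scores with sum $t$, and let $\eps,\delta\in(0,1)$. If
\[
m\ge\frac{Ct}{\eps^2}\Big((d+d')\ln(2K)+\ln\frac\Lambda\delta\Big),
\]
then Algorithm 1 returns an $\eps$-coreset with probability at least $1-\delta$. With the scores of Lemma~\ref{lem:sens}, the required size is
\[
O\Big(\frac{K\Lambda\Delta}{\eps^2}\Big((d+d')\ln(2K)+\ln\frac\Lambda\delta\Big)\Big).
\]
\end{theorem}

The standard theorem applies to the same sample. Hence $(d+d')\ln(2K)+\ln\Lambda$ may be replaced by $d'\ln(2t)$ whenever that is smaller, and also when $\theta=0$.

\begin{theorem}[Running time]\label{thm:time}
Let $f$ be near-convex, and suppose that $\mathcal X_g$ lies between the balls of radii $r_0$ and $R_0$ about the origin. There is a randomized algorithm that, with probability at least $1-\delta$, returns admissible scores for $K=2\kappa\mu$ with sum $O(\kappa\mu\,d^{\max\{1,z\}})$. It uses $n\cdot\mathrm{poly}\big(d,\log\frac{2nR_0}{r_0\delta}\big)$ evaluations of $g$ and real arithmetic operations.
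\end{theorem}

\subsection{Optimality}
\begin{theorem}[Lower bounds]\label{thm:lower}
For every $z>0$ there are $c,C>0$ with the following property. Let $d\ge1$, $\kappa\ge2$ and $\eps\in(0,c)$, and let $k\ge C(d+\ln\frac1\eps)$ be an integer.
\begin{enumerate}
\item There is a near-convex loss with ratio $\kappa$, $h=0$, even $g$ and bounded $\mathcal X_g$, for which every $\eps$-coreset has at least
$c\,\kappa\ln\kappa\cdot d^{\max\{1,z/2\}}k/\eps^2$ points.
\item For every integer $\Lambda_0\ge1$, there is a $(C\kappa,z,z)$-near-quasiconvex loss with at most $C\Lambda_0$ scales, for which every $\eps$-coreset has at least
$c\,\kappa\ln\kappa\cdot\Lambda_0\Delta\,k/\eps^2$ points. Here $\Delta=d\ln(2d)$ if $z=2$. The total sensitivity of this loss is at least $c\kappa\Lambda_0\Delta$.
\end{enumerate}
In both cases $\mathcal R_s$ has VC dimension at most $Ck$ for every $s$.
\end{theorem}

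Thus, for constant $\delta$, Theorem~\ref{thm:main} is optimal up to a constant factor when $\eps<c$, $K\ge C$, $d'\ge C(d+\ln\frac1\eps)$ and $\ln\Lambda\le d'\ln K$, with $\Lambda$ understood up to a constant factor.

\section{Applications}
\begin{table}[ht]
\centering
\caption{Coreset size for near-convex losses with even $g$, $d'\ge d$ and constant $\delta$. Constant factors are omitted.}
\begin{tabular}{lll}
\toprule
Result & $t$ & Size\\
\midrule
\cite{TMF}, with its extra hypothesis & $\kappa+c_*\kappa\max\{n^{1-z},1\}d^{1+z/2}$ & $td'\log(2t)/\eps^2$\\
Lewis weights and the standard theorem & $\kappa d^{\max\{1,z/2\}}$ & $td'\log(2\kappa d)/\eps^2$\\
Corollary~\ref{cor:nc}, tight by Theorem~\ref{thm:lower} & $\kappa d^{\max\{1,z/2\}}$ & $td'\log(2\kappa)/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Near-convex functions]\label{cor:nc}
Every near-convex loss belongs to the homogeneous case of Definition~\ref{def:nq} with $K=2\kappa\mu$. Hence, with probability at least $1-\delta$, Algorithm 1 gives an $\eps$-coreset of size
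\[
O\Big(\frac{\kappa\mu\,d^{\max\{1,z/2\}}}{\eps^2}\Big((d+d')\ln(2\kappa\mu)+\ln\frac1\delta\Big)\Big).
\]
\end{corollary}

The next corollary treats losses that are close to arbitrary nonnegative convex functions. The lower growth exponent is then automatic.

\begin{corollary}[Convex losses of polynomial total growth]\label{cor:convex}
Let $\varphi_p:\R^d\to[0,\infty)$ be convex, let $\Phi=\sum_p\varphi_p$, and suppose that $\varphi_p\le f(p,\cdot)\le\kappa\varphi_p$ on $X$. Suppose also that for some $x_0\in\R^d$ and $z,\mu\ge1$,
\[
\Phi\big(x_0+\lambda(x-x_0)\big)\le\mu|\lambda|^z\,\Phi(x)\qquad\text{for all }x\in X,\ |\lambda|\ge1.
\]
Then $f$ is $(\kappa\mu,1,z)$-near-quasiconvex, so Lemma~\ref{lem:sens} and Theorem~\ref{thm:main} apply.
\end{corollary}

For example, suppose that $\Phi$ is smooth and strongly convex with condition number $\mu$. The hypothesis then holds with $z=2$ and $x_0$ the minimizer of $\Phi$. The total sensitivity is $O(\kappa\mu\Lambda d\log(2d))$, however $\Phi$ is split into nonnegative convex summands.

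\section{Conclusions and open problems}
We have found the optimal coreset size for near-convex losses, and for a larger family defined by quasiconvexity and the growth of the total loss. Our results leave open whether Theorem~\ref{thm:main} holds for $\theta=0$. They also do not determine the optimal size when $d'$ is much smaller than $d+\log(1/\eps)$, or the exact dependence on $\mu$ within the homogeneous case.

\appendix
\section{VC dimension}
We use the following known form of the VC bound, in which the logarithm depends on the measure of a set containing all the ranges.

\begin{lemma}[Localized VC bound]\label{lem:vc}
Let $\pi$ be a distribution on a finite set, and let $\pi_m$ be the empirical distribution of $m$ independent samples. Let $\mathcal R$ be a family of subsets of a set $D$, of VC dimension at most $d'$. Suppose that $\pi(D)\le b$ and $\pi(R)\le a$ for all $R\in\mathcal R$, where $0<a\le b$. Then, for every $\tau>0$, with probability at least $1-e^{-\tau}$,
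\[
Z:=\sup_{R\in\mathcal R}|\pi_m(R)-\pi(R)|\le C\Big(\sqrt{\frac{aJ}m}+\frac Jm\Big),\qquad J=d'\ln\frac{2b}a+\tau.
\]
\end{lemma}
\begin{proof}
We may assume that $\pi(D)>0$. For every distribution $\pi'$ and $\eta\in(0,1]$, the indicators of the ranges can be covered by $(C/\eta)^{Cd'}$ balls of radius $\eta\sqrt{\pi'(D)}$ in $L_2(\pi')$. This is Haussler's bound \cite{Hau}, applied to $\pi'$ conditioned on $D$. For such a class, \cite[Corollary 5.1]{CCK} with envelope $1_D$ and variance bound $\sigma^2=\min\{a,\pi(D)\}$ gives
\[
\mathbb EZ\le C\Big(\sqrt{\frac{\sigma^2J_0}m}+\frac{J_0}m\Big),\qquad J_0=d'\ln\frac{C\sqrt{\pi(D)}}\sigma\le Cd'\ln\frac{2b}a.
\]
Talagrand's inequality in the form of \cite{Bou} gives $Z\le2\,\mathbb EZ+C(\sqrt{a\tau/m}+\tau/m)$ with probability at least $1-e^{-\tau}$.
\end{proof}

\section{Proofs for the Main Theorems}
\subsection{Proof of Lemma~\ref{lem:sens}}
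\begin{lemma}\label{lem:slab}
Let $q(p,\cdot):\R^d\to[0,\infty)$ be quasiconvex, let $Q=\sum_pq(p,\cdot)$, and let $B\subseteq\R^d$ be nonempty. Suppose that $Q(\lambda y)\le M|\lambda|^z$ for all $y\in B$ and $|\lambda|\ge1$. Then
\[
\sum_p\sup_{y\in B}q(p,y)\le2M+8Md\int_{(2d)^{-1/2}}^1u^{1-z}\,du.
\]
If every $q(p,\cdot)$ is positively homogeneous of degree $2$, the sum is at most $2M+2Md$.
\end{lemma}
\begin{proof}
Choose arbitrary vectors $y_p\in B$, and put $Y=\{y_p:p\in P\}$ and $w_p=q(p,y_p)$. It suffices to bound $\sum_pw_p$. By quasiconvexity, $Q(0)\le Q(y)+Q(-y)\le2M$ for $y\in B$. So the points with $w_p\le q(p,0)$ contribute at most $2M$. Let $P'$ be the set of remaining points, and let $T=\sum_{p\in P'}w_p$.

\paragraph{Slabs.} For $p\in P'$, the set
\[
E_p=\{y:q(p,y)<w_p\text{ and }q(p,-y)<w_p\}
\]
is convex and symmetric, contains $0$, and does not contain $y_p$. Hence there is $a_p\in\R^d$ with $a_p^Ty_p=1$ and $|a_p^Ty|\le1$ on $E_p$. Indeed, if $y_p$ is outside the span of $E_p$, take $a_p$ orthogonal to that span. Otherwise apply the Hahn--Banach theorem to the gauge of $E_p$, which is a seminorm on the span and is at least $1$ at $y_p$.

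Divide $a_p$ by $\max_{y\in Y}|a_p^Ty|$, which is at least $1$. Now $\max_{y\in Y}|a_p^Ty|=1$, and for every $y\in\R^d$,
\begin{equation}\label{eq:slab}
|a_p^Ty|>1\quad\Longrightarrow\quad q(p,y)+q(p,-y)\ge w_p.
\end{equation}
For $y\in Y$ and $u\in(0,1]$, applying \eqref{eq:slab} to $y/u$ gives
\begin{equation}\label{eq:tail}
\sum_{p\in P':\,|a_p^Ty|>u}w_p\le Q(y/u)+Q(-y/u)\le2Mu^{-z}.
\end{equation}

\paragraph{A trace bound.} Let $A=\sum_{p\in P'}w_pa_pa_p^T$, with pseudoinverse $A^+$. Since $w_p>0$, each $a_p$ is in the range of $A$. The Cauchy--Schwarz inequality therefore gives $1\le(a_p^TA^+a_p)\max_{y\in Y}y^TAy$. Multiply by $w_p$ and sum. As $\sum_{p\in P'}w_pa_p^TA^+a_p=\operatorname{rank}A\le d$, we obtain
\begin{equation}\label{eq:trace}
T\le d\max_{y\in Y}y^TAy.
\end{equation}
For $y\in Y$, use \eqref{eq:tail} when $u\ge(2d)^{-1/2}$, and the trivial bound $T$ otherwise:
\[
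y^TAy=\int_0^12u\sum_{p\in P':\,|a_p^Ty|>u}w_p\,du\le\frac T{2d}+4M\int_{(2d)^{-1/2}}^1u^{1-z}\,du.
\]
Substituting in \eqref{eq:trace} proves the first claim.

For the second claim, apply \eqref{eq:slab} to $y/u$ and let $u$ increase to $|a_p^Ty|$. By homogeneity, $w_p(a_p^Ty)^2\le q(p,y)+q(p,-y)$. Thus $y^TAy\le2M$ on $Y$, and \eqref{eq:trace} gives $T\le2Md$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
If $\Psi_L(y)=0$ then $q_L(p,y)=0$. Hence
\begin{equation}\label{eq:adm}
q_L(p,y)\le\sigma_L(p)\sqrt{\Psi_L(y)}\qquad\text{whenever }\Psi_L(y)\le1.
\end{equation}
Together with \eqref{eq:layer}, this shows that admissible scores bound the sensitivities.

The integral in Lemma~\ref{lem:slab} is $O(1)$ for $z<2$, equals $\frac12\ln(2d)$ for $z=2$, and is $O(d^{z/2-1})$ for $z>2$. Apply that lemma to $q_L$ with $B_i=\{y:\Psi_L(y)\le2^{-i}\}$ and $M=2K2^{-i}$, omitting any empty $B_i$. In the homogeneous case with $z=2$, use its second claim. We get
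\[
\sum_p\sigma_L(p)\le\sum_{i\ge0}2^{(i+1)/2}\sum_p\sup_{y\in B_i}q_L(p,y)\le\sum_{i\ge0}2^{(i+1)/2}\,CK2^{-i}\Delta=O(K\Delta).
\]
Summing over the $\Lambda$ layers finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
In this subsection $\theta>0$ and $\rho=2^{-\theta/4}$.

\begin{lemma}\label{lem:net}
There is $C_1\ge1$ such that every layer $L$ has sets $Y_0,Y_1,\ldots\subseteq\R^d$ with the following properties.
\begin{enumerate}
\item $|Y_k|\le e^{C_1d}$, and $\Psi_L\le C_1\rho^{2k}$ on $Y_k$.
\item If $\Psi_L(y)\le1$, there are $y_k\in Y_k$ such that $q_L(p,y)\le\sup_{k\ge0}q_L(p,y_k)$ for all $p\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscript $L$.

\paragraph{A quasi-norm.} We have $\omega(ab)\le\omega(a)\omega(b)$. By quasiconvexity, $Q(\lambda(y+y'))\le Q(2\lambda y)+Q(2\lambda y')$. Therefore
\[
\Psi(ay)\le\omega(a)\Psi(y)\quad(a\ne0),\qquad\Psi(y+y')\le2^z\big(\Psi(y)+\Psi(y')\big).
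\]
The set $V=\{\Psi<\infty\}$ is nonempty by \eqref{eq:layer}, so it is a linear subspace. Since $\theta>0$, the quantity $\norm y=\inf\{a>0:\Psi(y/a)\le1\}$ is finite on $V$. With $A=2^{(z+1)/\theta}$, the two inequalities above give
\begin{equation}\label{eq:quasi}
\norm{ay}=|a|\,\norm y,\qquad\norm{y+y'}\le A\max\{\norm y,\norm{y'}\},\qquad\Psi(y)\le\omega(\norm y).
\end{equation}

\paragraph{A net.} We claim that there is a set $Y\subseteq\{y\in V:\norm y\le A\}$ with $|Y|\le(2A^5)^d$, such that every $y\in V$ with $\norm y\le1$ has some $y'\in Y$ with $\norm{y-y'}\le\frac12$.

Let $W$ be a complement in $V$ of the subspace $V_0=\{y:\norm y=0\}$. If $W=\{0\}$, take $Y=\{0\}$. Otherwise, expanding in a basis shows that on $W$ the function $\norm\cdot$ is at most a multiple of the Euclidean norm. It is also at least a positive multiple of it. If not, there would be Euclidean unit vectors $w_j\to w$ in $W$ with $\norm{w_j}\to0$, and \eqref{eq:quasi} would give $\norm w=0$.

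So the interior $U$ of $\{w\in W:\norm w\le1\}$ has finite positive volume in $W$. By \eqref{eq:quasi}, it contains every $w\in W$ with $\norm w\le1/A$. Consider any subset of $\{w\in W:\norm w\le A\}$ whose pairwise differences have $\norm\cdot>1/(2A)$. The translates of $U/(2A^2)$ by its elements are disjoint. They lie in $\{w\in W:\norm w\le A^2\}\subseteq A^3U$, so the subset has at most $(2A^5)^d$ elements. Let $Y$ be a maximal such subset.

If $\norm y\le1$, write $y=w+v$ with $w\in W$ and $v\in V_0$. Then $\norm w\le A$, so $\norm{w-y'}\le1/(2A)$ for some $y'\in Y$. Hence $\norm{y-y'}\le\frac12$, which proves the claim.

\paragraph{Successive approximation.} Put $b_k=(k+1)(k+2)2^{-k}$ and $Y_k=b_kY$. On $Y_k$,
\[
\Psi\le\omega(Ab_k)\le\big(A(k+1)(k+2)\big)^z2^{-\theta k}\le C_1\rho^{2k},
\]
which proves (i) for a suitable $C_1$.

If $\Psi(y)\le1$ then $\norm y\le1$. Applying the claim repeatedly gives $w_0,w_1,\ldots\in Y$ such that, for every $J$, we have $y=\sum_{k<J}2^{-k}w_k+2^{-J}e_J$ with $\norm{e_J}\le1$. With $y_k=b_kw_k$, this reads
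\[
y=\sum_{k<J}\frac{y_k}{(k+1)(k+2)}+\frac{(J+1)2^{-J}e_J}{J+1},
\]
which is a convex combination. By quasiconvexity and $Q\le2K\Psi$,
\[
q(p,y)\le\max\Big\{\max_{k<J}q(p,y_k),\ 2K\omega\big((J+1)2^{-J}\big)\Big\}.
\]
The last term tends to $0$ as $J\to\infty$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi_m$ be the empirical distribution of the sample, and let $H=(d+d')\ln(2K)+\ln(\Lambda/\delta)$. Put
\[
R(x,r)=\{p:f(p,x)/F(x)>r\,s(p)\}\in\mathcal R_s.
\]
Since $f(p,x)/F(x)\le s(p)$, the relative error at $x$ is
\begin{equation}\label{eq:cake}
\frac{\sum_{p\in S}v(p)f(p,x)}{F(x)}-1=t\int_0^1(\pi_m-\pi)\big(R(x,r)\big)\,dr.
\end{equation}
For $j\ge0$, put $\gamma_j=2^{-j-2}$ and $a_j=1/(\gamma_jt)$. Every $e:P\to[0,\infty)$ satisfies
\begin{equation}\label{eq:markov}
\pi\{p:e(p)>\gamma_js(p)\}\le a_j\sum_pe(p).
\end{equation}
Let $k_0=O(\ln(2K))$ be the least integer with $2KC_1\rho^{2k_0}\le1$.

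\paragraph{Containers.} Fix $x$ and $r\in(2^{-j-1},2^{-j}]$, and write $R=R(x,r)$. By \eqref{eq:markov}, $\pi(R)\le a_j$. Take $L$ and $y$ from \eqref{eq:layer}, and $y_0,y_1,\ldots$ from Lemma~\ref{lem:net}. Define
\[
B_*=\{p:K\nu(p)>\gamma_js(p)\},\qquad B_k=\{p:q_L(p,y_k)>\gamma_js(p)\}.
\]
Since $r>2\gamma_j$, we have $R\subseteq B_*\cup\bigcup_kB_k$. Hence $R$ is covered by the disjoint sets
\[
D_0=B_*\cup B_0\cup\dots\cup B_{k_0},\qquad D_i=B_{k_0+i}\setminus(D_0\cup\dots\cup D_{i-1})\quad(i\ge1).
\]
These sets have three properties.
\begin{enumerate}[label=(\alph*)]
\item Given $L$ and $j$, there are at most $\exp(C_1d(k_0+i+1))$ possibilities for $D_i$, since it is determined by $y_0,\dots,y_{k_0+i}$.
\item $\pi(D_0)\le CKa_j$, and $\pi(D_i)\le\rho^{2i}a_j$ for $i\ge1$. This follows from \eqref{eq:markov} and $Q_L(y_k)\le2KC_1\rho^{2k}$.
\item $D_i=\emptyset$ for $i\ge4(j+2)/\theta$. Indeed, $\Psi_L(y_{k_0+i})\le\rho^{2i}$, so \eqref{eq:adm} gives $q_L(p,y_{k_0+i})\le\rho^is(p)\le\gamma_js(p)$.
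\end{enumerate}

\paragraph{A union bound.} For every $L,j,i$ and every possible set $D_i$, apply Lemma~\ref{lem:vc} to the family $\{R\cap D_i:R\in\mathcal R_s,\ \pi(R)\le a_j\}$. This family does not depend on the sample and has VC dimension at most $d'$. By (b), we may take $(a,b)=(a_j,CKa_j)$ for $i=0$, and $a=b=\rho^{2i}a_j$ for $i\ge1$. Take
\[
\tau=C_1d(k_0+i+1)+i+j+2+\ln(\Lambda/\delta).
\]
By (a), the total failure probability is at most $\delta\sum_{i,j\ge0}e^{-i-j-2}\le\delta$. In every application, $d'\ln(2b/a)+\tau\le C(i+j+1)H$.

\paragraph{Summing the errors.} Suppose that no application fails. By (c), for every $x$ and every $r\in(2^{-j-1},2^{-j}]$,
\begin{align*}
\big|(\pi_m-\pi)(R(x,r))\big|&\le C\sum_{0\le i<4(j+2)/\theta}\Big(\rho^i\sqrt{\frac{a_j(i+j+1)H}m}+\frac{(i+j+1)H}m\Big)\\
&\le C\Big(\sqrt{\frac{2^j(j+1)H}{tm}}+\frac{(j+1)^2H}m\Big).
\end{align*}
Multiply by $t\,2^{-j-1}$ and sum over $j$. By \eqref{eq:cake}, the relative error at every query is at most $C(\sqrt{tH/m}+tH/m)$. This is at most $\eps$ for the stated $m$.
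\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:nc} and~\ref{cor:convex}}
\begin{proof}[Proof of Corollary~\ref{cor:nc}]
Take $x_0=0$, uniform $\nu$, and $q=c_2g^z$, which is quasiconvex and positively homogeneous of degree $z$. Properties (i) and (iii) of Definition~\ref{def:nc} give $f(p,x)\le q(p,x)+2\kappa F(x)/n$. Moreover,
\[
\sum_pq(p,\lambda x)\le c_2\mu|\lambda|^zG(x)\le\kappa\mu|\lambda|^zF(x).
\]
Now apply Theorem~\ref{thm:main} with $\Lambda=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Take $q(p,x)=\kappa\max\{\varphi_p(x)-\varphi_p(x_0),0\}$ and $\nu(p)=\varphi_p(x_0)/\Phi(x_0)$. If $\Phi(x_0)=0$, take any $\nu$. For $x\in X$, convexity gives
\[
\Phi(x_0)\le\tfrac12\big(\Phi(x)+\Phi(2x_0-x)\big)\le\mu F(x),
\]
which implies Property (i) of Definition~\ref{def:nq}. For $|\lambda|\ge1$, Property (ii) follows from $q(p,\cdot)\le\kappa\varphi_p$ and the hypothesis. For $|\lambda|<1$ it follows from the case $\lambda=\pm1$, since $q(p,\cdot)$ is convex and vanishes at $x_0$.
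\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}
For $z\ge1$ we average over the unit ball, as in \cite{JLLS1}. For $z<1$ we add a reweighting loop in the spirit of \cite{CP}. We use the following result \cite{DFK,KLS}. Suppose that a convex body is given by a membership oracle and lies between balls of radii $r$ and $R$ about the origin. Then a random point of the body, within total variation distance $1/12$ of uniform, can be generated with $\mathrm{poly}(d,\log(2R/r))$ oracle calls and operations.

\begin{proof}
The functions $N_p(x)=\max\{g(p,x),g(p,-x)\}$ are seminorms. Call $\tau:P\to[0,\infty)$ \emph{valid} if $N_p^z\le\tau_p\sum_{p'}N_{p'}^z$ for all $p$. With $q=c_2g^z$, we have
\[
\Psi(y)=\frac{c_2\max\{G(y),G(-y)\}}{2K}\ge\frac{c_2}{4K}\sum_pN_p(y)^z.
\]
So a valid $\tau$ satisfies $q(p,y)\le4K\tau_p\Psi(y)$, and $s(p)=K(\frac1n+4\tau_p)$ is admissible. It remains to find a valid $\tau$ with sum $O(d^{\max\{1,z\}})$.

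\paragraph{The case $z\ge1$.} The convex body $B=\{y:\sum_pN_p(y)^z\le1\}$ lies between the balls of radii $r_0/2$ and $R_0$. Draw $k=\lceil32\ln(n/\delta)\rceil$ independent, nearly uniform points $Z_1,\dots,Z_k\in B$, and set
\[
\tau_p=\frac{8(4d)^z}k\sum_{j=1}^kN_p(Z_j)^z.
\]
Then $\sum_p\tau_p\le8(4d)^z$. Fix $p$, let $x$ maximize $N_p$ on $B$, and put $b=N_p(x)$. Validity at $p$ means that $\tau_p\ge b^z$.

Let $E=\{y\in B:N_p(y)<b/(4d)\}$. The map $y\mapsto(1-\frac1{2d})y+\frac x{2d}$ sends $E$ into $B\setminus E$, and multiplies volumes by at least $\frac12$. So $B\setminus E$ has at least a third of the volume of $B$, and each $Z_j$ lies in it with probability at least $\frac14$. By Chernoff's bound, at least $k/8$ of the $Z_j$ lie in it, except with probability $e^{-k/32}\le\delta/n$. In that event $\tau_p\ge b^z$. A union bound over $p$ completes this case.

\paragraph{The case $z<1$.} Start from the valid vector $\tau\equiv1$. Given a valid $\tau$ with values in $[\frac1n,1]$, put $M_p=\tau_p^{1-1/z}N_p$. Note that $N_p\le M_p\le n^{1/z-1}N_p$, so the logarithm of the ratio of the radii grows by only $O(\log n)$. Apply the previous case, with exponent $1$, to the seminorms $M_p$. Add $\frac1n$ to each score and truncate at $1$. This gives $\xi_p\in[\frac1n,1]$ with $\sum_p\xi_p\le33d$ and $M_p\le\xi_p\sum_{p'}M_{p'}$.

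Suppose that $\sum_pN_p(x)^z=1$. Then $N_p(x)\le\tau_p^{1/z}$, so $M_p(x)\le N_p(x)^z$ and $\sum_pM_p(x)\le1$. Hence $M_p(x)\le\xi_p$, that is,
\[
N_p(x)^z\le\tau'_p:=\xi_p^z\,\tau_p^{1-z}.
\]
So $\tau'$ is valid and has values in $[\frac1n,1]$. By H\"older's inequality,
\[
\frac{\sum_p\tau'_p}{33d}\le\Big(\frac{\sum_p\tau_p}{33d}\Big)^{1-z}.
\]
After $O(\log\log(4n))$ rounds the sum is at most $66d$. Dividing the failure probability among the rounds finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We place a copy of a hard set system along each of many nearly orthogonal directions. Random set systems with anticoncentration are a standard source of such lower bounds; see \cite{KY,CLSS}. We use the reverse Chernoff bound of \cite{KY}. Let $Y$ be binomial with success probability at most $\frac12$, let $\alpha\in(0,\frac12]$, and suppose that $\alpha^2\,\mathbb EY\ge3$. Then each of the events $Y\ge(1+\alpha)\mathbb EY$ and $Y\le(1-\alpha)\mathbb EY$ has probability at least $\exp(-9\alpha^2\,\mathbb EY)$.

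\begin{lemma}\label{lem:sets}
Let $\kappa\ge2$ and $\eta\in(0,\frac1{60}]$, and let $k\ge C\ln\frac1\eta$ be an integer. There are $N\ge c\,\kappa k\ln\kappa/\eta^2$ and a family $\mathcal S$ of subsets of $[N]=\{1,\dots,N\}$, containing $\emptyset$, such that:
\begin{enumerate}
\item $|R|\le2N/\kappa$ for all $R\in\mathcal S$, and $\mathcal S$ has VC dimension less than $k$;
\item for every $v\in\R^N$ with at most $N/2$ nonzero entries, some $R\in\mathcal S$ has $\big|v(R)-|R|\big|>\eta N/\kappa$, where $v(R)=\sum_{u\in R}v_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Gamma=\frac k8\ln\kappa$, $N=\lfloor\kappa\Gamma/(144\eta^2)\rfloor$ and $M=\lfloor e^{2\Gamma}\rfloor$. For $C$ large we have $\Gamma\ge108$ and $e^{\Gamma/4}\ge\max\{\kappa^2,\eta^{-4}\}$. Consequently
\[
\frac N\kappa\ge\frac\Gamma{288\eta^2},\qquad e^\Gamma\ge\kappa^2\eta^{-4}\Gamma^2\ge144^2N^2.
\]
Let $\mathcal S$ consist of $\emptyset$ and $M$ independent random sets, each containing each element independently with probability $1/\kappa$.

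\paragraph{Proof of Claim (i).} By Chernoff's bound, some set is larger than $2N/\kappa$ with probability at most $Me^{-N/(3\kappa)}\le e^{-2\Gamma}$. Now fix a set of $k$ elements, and $2^{k-1}$ of its subsets of size at least $k/2$. If the set is shattered, these subsets are the traces of distinct random sets. This has probability at most $(M\kappa^{-k/2})^{2^{k-1}}\le e^{-2^k\Gamma}$. There are at most $N^k\le e^{k\Gamma/2}$ sets of $k$ elements, so one of them is shattered with probability at most $e^{-\Gamma}$.

\paragraph{Proof of Claim (ii).} Fix $v$, and let $R$ be one random set. Write $|R|-v(R)=Y+Y'$, where $Y$ counts the elements of $R$ on which $v$ vanishes. Then $Y$ is binomial and independent of $Y'$, and $\frac N{2\kappa}\le\mathbb EY\le\frac N\kappa$.

Take $\alpha=4\eta$, so that $\alpha^2\,\mathbb EY\ge\Gamma/36\ge3$ and $9\alpha^2\,\mathbb EY\le\Gamma$. Then $Y$ deviates from its mean by at least $2\eta N/\kappa$ in each direction with probability at least $e^{-\Gamma}$. Condition on $Y'$, and choose the direction according to the sign of $\mathbb EY+Y'$. This shows that the event
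\[
E_v=\big\{R:\big|v(R)-|R|\big|>\eta N/\kappa\big\}
\]
has probability at least $e^{-\Gamma}$.

As a subset of $\{0,1\}^N$, each $E_v$ is a union of two halfspaces. Halfspaces have VC dimension $N+1$, so by Sauer's lemma there are at most $2^{4N^2}$ distinct events $E_v$. The probability that one of them contains none of the $M$ random sets is at most $2^{4N^2}\exp(-e^\Gamma/2)<\frac12$.

The three failure probabilities sum to less than $1$, so a suitable family exists.
\end{proof}

\begin{lemma}\label{lem:frames}
There are $c>0$ and $C_0\ge4$ such that the following hold for every $d\ge1$.
\begin{enumerate}
\item There are $T\ge c\,d^{\max\{1,z/2\}}$ unit vectors $a_i$ that span $\R^d$ and satisfy $\sum_j|a_j^Ta_i|^z\le C_0$ for all $i$.
\item There are $T\ge c\,d\ln(2d)$ unit vectors $a_i\in\R^d$ with $|\{j:|a_j^Ta_i|\ge u\}|\le4u^{-2}$ for all $i$ and all $u>0$.
\end{enumerate}
\end{lemma}
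\begin{proof}
(i) For $z\le2$, take the standard basis. For $z>2$, draw $\lceil d^{z/2}\rceil$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Khintchine's inequality, each of the sums has expectation at most $C$. Hence, for some outcome, at least half of the sums are at most $2C$. Keep the corresponding vectors and add the standard basis. This adds at most $1$ to each old sum, and the sum for a basis vector is at most $3$.

(ii) We use the classical Walsh wave packets. Let $2^b$ be the largest power of two not exceeding $d$, and identify $(\R^2)^{\otimes b}$ with a subspace of $\R^d$. For $0\le l\le b$, take the tensor basis that uses the standard basis in the first $l$ factors and $(1,\pm1)/\sqrt2$ in the others. This gives $(b+1)2^b$ vectors in all. A vector of basis $l$ has inner product $\pm2^{-|l-l'|/2}$ with exactly $2^{|l-l'|}$ vectors of basis $l'$, and is orthogonal to the rest. The count is therefore at most $2\sum_{j\ge0:\,2^j\le u^{-2}}2^j\le4u^{-2}$.
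\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N$ and $\mathcal S$ from Lemma~\ref{lem:sets} with $\eta=(8C_0+2)\eps$.

\paragraph{Blocks.} We define a set $\mathcal B$ of blocks. Each block $\beta$ has a base loss $b_\beta$ and a base query $x_\beta$, such that $b_\beta(x_\beta)>0$ and
\begin{equation}\label{eq:block}
\sum_{\beta'\in\mathcal B}b_{\beta'}(x_\beta)\le2C_0\,b_\beta(x_\beta).
\end{equation}
For Claim (i), take the vectors of Lemma~\ref{lem:frames}(i), and put $\mathcal B=[T]$, $b_i(x)=|a_i^Tx|^z$ and $x_i=a_i$.

For Claim (ii), take the vectors of Lemma~\ref{lem:frames}(ii) if $z=2$, and those of Lemma~\ref{lem:frames}(i) otherwise. Then $T\ge c\Delta$. The function
\[
W(x)=\sup_{u>0}u^z\,|\{j:|a_j^Tx|\ge u\}|
\]
satisfies $W(\lambda x)=|\lambda|^zW(x)$ and $W(a_i)\le C_0$. Put $\mathcal B=[\Lambda_0]\times[T]$, $L_\ell=(2T)^\ell$, and
\[
b_{(\ell,i)}(x)=L_\ell\cdot\mathbf 1\big[\,|a_i^Tx|^z\ge L_\ell\,\big],\qquad x_{(\ell,i)}=L_\ell^{1/z}a_i.
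\]
These base losses are quasiconvex. The sum $\sum_ib_{(\ell,i)}(x)$ is at most $\min\{W(x),TL_\ell\}$, and it vanishes unless $L_\ell\le W(x)$. Use the first bound for the largest $\ell$ with $L_\ell\le W(x)$, and the second bound for all smaller $\ell$. This gives
\begin{equation}\label{eq:W}
\sum_\beta b_\beta(x)\le2W(x)\qquad\text{for all }x\in\R^d,
\end{equation}
and \eqref{eq:block} follows.

\paragraph{The loss.} In both cases there is $\xi>0$ with $(1+\xi)^z\le2$, such that every ratio $b_{\beta'}(\lambda x_\beta)/b_\beta(\lambda x_\beta)$ is constant for $\lambda\in[1,1+\xi]$. For each $\beta$ and each $R\in\mathcal S$, choose a query $x_{\beta,R}$ on this segment, with all the chosen queries distinct. Label the points of $P$ by $\mathcal B\times[N]$, write $b_p=b_\beta$ for $p=(\beta,u)$, and define
\[
f\big((\beta,u),x\big)=\begin{cases}\kappa\,b_\beta(x)&\text{if $x=x_{\beta,R}$ for some $R\in\mathcal S$ with $u\in R$},\\ b_\beta(x)&\text{otherwise.}\end{cases}
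\]

For Claim (i), let $X=\R^d$. Definition~\ref{def:nc} holds with $g((i,u),x)=|a_i^Tx|$, $h=0$, $c_1=1$, $c_2=\kappa$ and $\mu=1$. The set $\mathcal X_g$ is bounded because the $a_i$ span $\R^d$.

For Claim (ii), let $X$ be the set of chosen queries, and take $x_0=0$ and $q(p,\cdot)=\kappa b_p\ge f(p,\cdot)$. Let $x=x_{(\ell,i),R}$. By \eqref{eq:block} and $|R|\le2N/\kappa$,
\begin{equation}\label{eq:F}
NL_\ell\le F(x)\le(2C_0+2)NL_\ell.
\end{equation}
So there are $O(\Lambda_0)$ scales. By \eqref{eq:W} and $W(x)\le2C_0L_\ell$,
\[
\sum_pq(p,\lambda x)\le2\kappa N|\lambda|^zW(x)\le4C_0\kappa|\lambda|^zF(x).
\]
Hence $f$ is $(4C_0\kappa,z,z)$-near-quasiconvex.

\paragraph{VC dimension.} Fix any scores $s$, and let $E(x,r)=\{p:b_p(x)>r\,s(p)\}$. In Claim (i), this set is cut out by a union of two halfspaces from the vectors $a_i/s(p)^{1/z}$. In Claim (ii), it is cut out by a union of two halfspaces from the vectors $a_i/L_\ell^{1/z}$, and then intersected with $\{p:L_\ell/s(p)>r\}$; the latter sets form a chain. In both cases the sets $E(x,r)$ have VC dimension $O(d)$.

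Every range of $\mathcal R_s$ has the form
\[
E(x,r)\cup\big(E(x,r/\kappa)\cap(\{\beta\}\times R)\big),\qquad\beta\in\mathcal B,\ R\in\mathcal S.
\]
The sets $\{\beta\}\times R$ have VC dimension at most $k$. By Sauer's lemma, $\mathcal R_s$ has VC dimension $O(d+k)=O(k)$.

\paragraph{Every coreset is large.} Let $v$ be the weights of an $\eps$-coreset, extended by zero, and let $v_\beta\in\R^N$ be their restriction to block $\beta$. Put
\[
A_0=\sum_p\frac{b_p(x_\beta)}{b_\beta(x_\beta)}\le2C_0N,\qquad A=\sum_pv(p)\frac{b_p(x_\beta)}{b_\beta(x_\beta)}.
\]
The query $x_{\beta,\emptyset}$ gives $|A-A_0|\le\eps A_0$. The query $x_{\beta,R}$ gives
\[
\big|A-A_0+(\kappa-1)(v_\beta(R)-|R|)\big|\le\eps\big(A_0+(\kappa-1)|R|\big).
\]
Since $\kappa-1\ge\kappa/2$, it follows that for every $R\in\mathcal S$,
\[
\big|v_\beta(R)-|R|\big|\le\eps\Big(\frac{2A_0}{\kappa-1}+|R|\Big)\le\frac{\eta N}\kappa.
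\]
By Lemma~\ref{lem:sets}(ii), $v_\beta$ has more than $N/2$ nonzero entries. This holds in every block, so the coreset has more than $|\mathcal B|N/2$ points. This proves both size bounds.

\paragraph{Total sensitivity.} The union of $\mathcal S$ has more than $N/2$ elements, since otherwise its indicator would contradict Lemma~\ref{lem:sets}(ii). In Claim (ii), by \eqref{eq:F}, every point $(\beta,u)$ with $u$ in this union has sensitivity at least $\kappa/((2C_0+2)N)$. The total sensitivity is therefore at least $c\kappa|\mathcal B|$, and $|\mathcal B|=\Lambda_0T\ge c\Lambda_0\Delta$.
\end{proof}

\end{document}
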